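# DENOISING CAN BE BLIND AT EVERY NOISE LEVEL: A CRYPTOGRAPHIC SEPARATION OF FLOW MATCHING FROM MAXIMUM LIKELIHOOD IN DEEP EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preimage matching (PIM) explores by rewarding a policy with the likelihood that a generative model assigns to an unseen goal. It succeeded with normalizing flows and failed with flow matching, and its authors ask whether this failure is inherent. We answer the question in the worst case, for agents that use learners as black boxes.

If one-way functions exist, there is an environment whose transitions are a small normalizing flow but on which denoising is *blind*. For any noise level, polynomial size bound and inverse-polynomial tolerance, a larger but still efficient denoiser that ignores the state and action matches every conditional denoiser within the bound. A learner can therefore meet its loss guarantee and leave every efficient agent unable to reach the goal. For an idealized random flow, blindness extends to every bounded reconstruction objective chosen independently of the flow, with no increase in queries to the flow.

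In contrast, a likelihood model with small in-distribution error suffices for polynomial-time goal reaching in every MDP with polynomial pushforward coverability. Our assumption is also necessary. Without one-way functions, flow matching suffices on efficiently samplable families of these MDPs, for infinitely many problem sizes.

## 1 INTRODUCTION

The choice among generative models is usually treated as an engineering matter. A flow-matching model trained at all noise levels determines a likelihood, so it seems able to replace a normalizing flow anywhere. Experiments with PIM (Anonymous, 2027) challenge this view. PIM fits a model of future states and uses $\log p(g\mid s,a)$ as its reward. With normalizing flows it solves long-horizon tasks from scratch. With flow matching it failed on the hard tasks, and the paper leaves the cause open (its Secs. 5.3 and 6). We ask: *can a model be trained as well as efficient computation allows on the flow-matching loss, and still learn nothing that helps an agent explore?*

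Exploration needs a model that learns from failure. When an action does not lead somewhere, the model must lower the weight of that outcome. Score matching at a single low noise level is known to miss the weights of separated modes. The accepted cure is to train at many noise levels, since at some level the modes overlap. We show that this cure can fail for efficient networks, even those large enough to compute the exact likelihood.

Our contributions are as follows:

- **Blindness at every noise level.** From any one-way function we build two modes such that knowing the mode is worth no more to an efficient denoiser than polynomial extra computation (Theorem 1).
- **Blindness of general reconstruction losses.** For an idealized random flow, the same holds without extra queries and with exponentially small slack. This covers Gaussian noise, masking and next-token prediction, with bounded losses (Theorem 2).
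- **A separation for exploration.** If one-way functions exist, a denoising guarantee against polynomial-size networks does not suffice for exploration (Theorem 3). A likelihood guarantee suffices under polynomial pushforward coverability, with no planning or regression oracle (Theorem 4).
- **A converse.** Denoisers that are nearly Bayes optimal do suffice in those MDPs. On efficiently samplable families, the separation occurs if and only if one-way functions exist (Theorem 5).

## 2 RELATED WORKS

**Denoising and likelihood.** Wenliang & Kanagawa (2020) describe the blindness of score matching to mixing proportions. Song & Ermon (2019) address this difficulty with multiple noise levels, and OuYang et al. (2026) add a classification loss. Accurate denoisers yield likelihoods (Kingma et al., 2021; Chewi et al., 2025), and Theorem 5(a) is a version of this known connection.

**Hardness of denoising.** Scores can be hard to learn or compute (Song, 2024; Ghio et al., 2024), and autoregressive generation has cryptographic limits (Arnon et al., 2026). The closest work is Montanari & Vu (2025). Under a conjectured information–computation gap, they exhibit drifts that are nearly optimal among efficient ones but sample the wrong distribution. We show that one denoiser can serve *all* mixtures of the modes, so it reveals nothing about the dynamics. Our distributions have efficient exact likelihoods, and Theorem 1 needs only one-way functions.

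**Oracles for exploration.** Golowich et al. (2024) separate exploration from regression. Rohatgi & Foster (2025) identify a minimal regression oracle for block MDPs. Likelihood-based algorithms for low-rank MDPs fit a factored model and then plan or regress in it (Agarwal et al., 2020; Uehara et al., 2022; Huang et al., 2026). Amortila et al. (2024) treat pushforward coverability with density-ratio and policy-optimization oracles. Our algorithm only evaluates a learned likelihood. It combines random-mesh dynamic programming (Rust, 1997; Broadie & Glasserman, 2004), R-max (Brafman & Tennenholtz, 2002) and the potential argument of Xie et al. (2023).

## 3 PRELIMINARIES

**Notation.** An MDP has countably many states, $A$ actions, horizon $H$, start state $s_0$, transitions $P_h(y\mid s,a)$ for $0\le h<H$, and goal $g$. Let $J(\pi)=\Pr^\pi(s_H=g)$ and $J^*=\max_\pi J(\pi)$. The MDP has *pushforward coverability* $C$ if there are distributions $\mu_{h+1}$ with
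$$P_h(y\mid s,a)\le C\mu_{h+1}(y)\qquad\text{for all }h,s,a,y. \tag{1}$$
Block MDPs and low-rank MDPs satisfy (1) with $C$ of the order of the number of latent states or the rank.

**Denoising and flow matching.** Let states lie in $\{0,1\}^d$. A *channel* corrupts each bit of $y$ independently, giving $z$. It has size $S$ if circuits of size $S$ can sample its output and compute the more likely input bit from an output. Examples are masking, bit flips and Gaussian noise. Real numbers are kept to polynomially many bits.

A *denoiser* maps $z$ and a context $x$, such as a state and action, to $D(z,x)\in[0,1]^d$. Its loss is $\mathbb E\|D(z,x)-y\|^2/d$. Flow matching (Lipman et al., 2023) observes $z=ty+(1-t)\xi$ and predicts a velocity $v$. Its error is that of the denoiser $z+(1-t)v$, divided by $1-t$. Flow-matching and diffusion losses are thus weighted sums of denoising losses. We work one noise level at a time.

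**Learners.** We compare two guarantees. Both concern only the training distribution.

- An *$(S,\eta)$-denoising learner* receives a channel and a way to sample pairs $(x,y)$. It returns a polynomial-size denoiser whose loss is within $\eta$ of the best denoiser of size $S$. Its output may be larger than $S$.
- A *likelihood learner with error $\eta$* receives a way to sample transitions at a layer $h$. It returns an efficiently computable $\hat p\ge0$ with $\mathbb E\sum_y|\hat p(y\mid s,a)-P_h(y\mid s,a)|\le\eta$. The expectation is over the training inputs and the learner's randomness.

The two are comparable. Suppose a normalized model has log loss within $\eta$ of the best normalized model of size $S$, and $P_h$ has size at most $S$. Then Pinsker's inequality gives likelihood error $\sqrt{2\eta}$.

**Cryptography.** Let $n$ be the security parameter. *Efficient* means polynomial size, and *negligible* means $n^{-\omega(1)}$. One-way functions are computed by efficient circuits and are secure against them. They yield two tools.

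1. A pseudorandom function $F_k:\{0,1\}^n\to\{0,1\}$, which efficient circuits with query access cannot distinguish from a random function (Goldreich et al., 1986; Håstad et al., 1999).
2. Hash functions $f_\omega:\{0,1\}^n\to\{0,1\}^{n/2}$ with uniform keys $\omega$. An efficient circuit that chooses $r$ and then receives $\omega$ finds $r'\ne r$ with $f_\omega(r')=f_\omega(r)$ only with negligible probability (Naor & Yung, 1989; Rompel, 1990; Haitner et al., 2010).

## 4 METHOD: HIDING MODES AND READING LIKELIHOODS

### 4.1 A flow that hides its mode from denoisers

Let $\mathrm{Rep}$ repeat each bit $50n$ times, and let $\langle u,r\rangle$ be the inner product modulo 2.

**Definition 1.** *For a function $\kappa:\{0,1\}^n\to\{0,1\}$, let $E_\kappa$ be the law of*
$$y=\big(r,\ \mathrm{Rep}(\omega,f_\omega(r)),\ \mathrm{Rep}(u,c)\big),\qquad c=\kappa(r)\oplus\langle u,r\rangle, \tag{2}$$
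*where $r,u,\omega$ are uniform. Mode $b\in\{0,1\}$ emits from $E_\kappa$ with $\kappa(r)=b\oplus F_k(r)$.*

Every mixture of the two modes is a discrete normalizing flow (Tran et al., 2019). One XOR coupling layer cancels the repetitions, a second cancels the hash, and a third replaces $c$ by $b$. What remains is uniform bits, zeros and the mode. Given $k$, maximum likelihood only has to estimate the bias of one coin.

The repeated part of $y$ is a commitment to $b$ in the style of Halevi & Micali (1996), and $r$ opens it. The commitment survives heavy noise, while the opening does not.

At high noise $r$ is lost, so the commitment hides $b$. At low noise the commitment is readable. A denoiser that gains from knowing $b$ must then in effect know $r$. We can extract $r$ from it, check $r$ against the hash, and reconstruct $y$ without $b$. The Bayes-optimal denoiser does use $b$, to choose among strings with the same hash. An efficient algorithm never finds the competing strings.

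### 4.2 Our complete algorithm: crediting missing likelihood to the goal

A likelihood says how much of the next-state distribution is explained by states the agent has visited. Our algorithm counts only that part toward failure. The remainder is credited to the goal.

> **Algorithm 1.** Let $\pi_0$ be uniform. For $t=1,\dots,T$, let $\bar\pi$ run a uniformly chosen policy among $\pi_0,\dots,\pi_{t-1}$, and let $\nu_h$ be its state distribution at layer $h$. Set $U_H(y)=\mathbb 1\{y\ne g\}$. For $h=H-1,\dots,0$, using fresh episodes for every sample:
>
> 1. Train $\hat p$ on transitions with $s\sim\nu_h$ and $a$ uniform.
> 2. Draw $m$ state–action pairs $x_i$ at layer $h$ from $\bar\pi$, and $m$ states $y_j\sim\nu_{h+1}$. Set $\hat\nu(y)=\frac1m\sum_i\hat p(y\mid x_i)$.
> 3. Treating a ratio with zero denominator as $t$, set
> $$U_h(s,a)=\min\Big\{1,\ \frac1m\sum_j\min\Big\{\frac{\hat p(y_j\mid s,a)}{\hat\nu(y_j)},t\Big\}U_{h+1}(y_j)\Big\},\qquad U_h(s)=\min_aU_h(s,a).$$
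>
> Let $\pi_t$ choose the minimizing actions. Output the uniform mixture of $\pi_1,\dots,\pi_T$.

After the values at the points $y_j$ are stored, choosing an action costs $mA$ likelihood evaluations.

## 5 RESULTS

- **Q1** Does some noise level reveal the mode weights to an efficient denoiser? (Sec. 5.1)
- **Q2** Does blindness depend on the type of noise, or on extra computation? (Sec. 5.2)
- **Q3** Does blindness prevent exploration? (Sec. 5.3)
- **Q4** Is a likelihood enough to explore? (Sec. 5.4)
- **Q5** When can flow matching explore? (Sec. 5.5)

Proofs are in Appendix A.

### 5.1 Blindness at every noise level (Q1)

Write $L_\kappa(D)$ for the loss of a context-free denoiser on $E_\kappa$.

**Theorem 1.** *Assume one-way functions exist, and fix polynomials $S$ and $1/\eta$. For all large $n$ and every channel of size at most $S$, there is a polynomial-size denoiser $D^*$ such that*
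$$L_{\kappa'}(D^*)\le L_\kappa(D)+\eta$$
*for all functions $\kappa,\kappa'$ and all denoisers $D$ of size at most $S$.*

*Hence, suppose a context $x$ and a mode $b$ have any joint law, and $y$ is then emitted from mode $b$. The loss of $D^*$, which ignores $x$, exceeds that of any conditional denoiser of size $S$ by at most $\eta$.*

The competitors may contain the key $k$ and the exact likelihood, and may be told the mode. The denoiser $D^*$ does not depend on $k$.

### 5.2 Other objectives and equal budgets (Q2)

We now idealize the flow. Let modes be strings $b$ of length $n_0\le n/8$, so the latent dynamics can have exponentially many states. Let $\Pi$ be a uniformly random permutation of $\{0,1\}^{n_0+2n}$. Mode $b$ emits $\Pi(b,r,0^n)$ for uniform $r\in\{0,1\}^n$. One query to $\Pi^{-1}$ recovers the mode of a state, and hence its likelihood under any given mode weights.

Before $\Pi$ is drawn, fix *any* random corruption $y\mapsto z$. Also fix a loss $\ell(\hat y,y,z)\in[0,1]$ on a finite set of predictions, such that each $(y,z)$ has a prediction with zero loss. After clipping and rescaling, this includes masked and next-token prediction. A *$Q$-query denoiser* makes at most $Q$ queries to $\Pi$ or $\Pi^{-1}$ and is otherwise unrestricted. Write $L_b(D)$ for its loss on mode $b$.

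**Theorem 2.** *Let $n$ be large, $S,Q\le2^{n/8}$ and $\varepsilon=2^{1-n/4}$. There are a number $L^*$ and a $Q$-query denoiser $D^*$ with the following property. For any set $\mathcal D$ of at most $2^S$ $Q$-query denoisers fixed in advance, with probability at least $1-2^{-n/4}$ over $\Pi$,*
$$L_b(D^*)\le L^*+\varepsilon\quad\text{and}\quad L_b(D)\ge L^*-\varepsilon\qquad\text{for all }b\text{ and all }D\in\mathcal D.$$
*On this event, consider a conditional model with $D(\cdot,x)\in\mathcal D$ for all $x$. If its loss is at most $L^*+\eta$ under some law of $(x,b)$, then*
$$\mathbb E_{x,b}\big|L_b(D(\cdot,x))-L^*\big|\le\eta+2\varepsilon. \tag{3}$$

One can take $\mathcal D$ to be all settings of $S$ bits of weights and context, so the weights may be trained on data that depend on $\Pi$.

If the model class contains $D^*$, then (3) constrains *every* near-minimizer. The usual likelihood bound of a diffusion model at $g$ is minus its weighted denoising loss at $g$. Used as the PIM reward, and averaged over goals in a mode of non-negligible probability, it is therefore nearly constant across training contexts.

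### 5.3 Blindness prevents exploration (Q3)

Consider a combination lock with $H=n$, two actions and a secret $\theta\in\{0,1\}^H$. The start state counts as mode 1. At step $h$, the next mode is 1 exactly when the current mode is 1 and $a=\theta_h$. States are emitted as in Definition 1. At the last step, mode 1 emits a fixed string $g$ outside both supports. This MDP has $J^*=1$, $C=2$ and efficiently computable transition probabilities.

An agent may run episodes, restart from any state it has visited at that state's layer, and call a denoising learner. Each call uses a channel from a fixed polynomial-size list of efficient channels. It supplies an efficient procedure that acts in the environment, forms any context $x$, and designates a later state as the target $y$ before that state is drawn. This includes PIM's geometrically sampled futures, truncated at the horizon. The agent receives the learned circuit in full.

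**Theorem 3.** *Assume one-way functions exist. For all polynomials $S$ and $1/\eta$, there is an $(S,\eta)$-denoising learner with the following property. For uniform $(k,\theta)$, every efficient agent using it reaches $g$ with negligible probability.*

### 5.4 Likelihoods suffice (Q4)

**Theorem 4.** *Suppose (1) holds, and let $\epsilon\in(0,1)$. Run Algorithm 1 with*
$$T=\lceil4CH/\epsilon\rceil,\qquad m=\big\lceil C(24HT^2A/\epsilon)^2\big\rceil,$$
*and a likelihood learner with error $\eta\le\epsilon/(24HT^2A^2)$. Its output $\hat\pi$ satisfies $\mathbb EJ(\hat\pi)\ge J^*-\epsilon$. It makes $TH$ calls to the learner. Apart from those calls, it uses $\mathrm{poly}(C,H,A,1/\epsilon)$ episodes, likelihood evaluations and arithmetic operations.*

Take $S$ large enough to contain the true flow. On the lock, competing with size-$S$ models in log loss then gives polynomial-time exploration. Competing with them in denoising loss does not.

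### 5.5 When flow matching can explore (Q5)

An *efficient family* is an efficiently samplable distribution over MDPs with states in $\{0,1\}^d$ that satisfy (1). Each MDP comes with efficient samplers for $P_h$ and $\mu_h$, which the agent does not see. The parameters $d,A,H,C$ are polynomial in $n$. The random lock is an efficient family.

**Theorem 5.**

*(a) Let states lie in $\{0,1\}^d$ and let $\alpha\in(0,1)$. There are $\mathrm{poly}(d,1/\alpha)$ Gaussian noise levels and an $\eta=1/\mathrm{poly}(d,1/\alpha)$ with the following property. Efficient denoisers within $\eta$ of the Bayes-optimal loss at each level yield a likelihood learner with error $3\sqrt\alpha$.*

*(b) Suppose one-way functions do not exist. For every efficient family and inverse-polynomial $\epsilon$, there are polynomials $S,1/\eta$ and an efficient agent with the following property. For infinitely many $n$, the agent has expected suboptimality at most $\epsilon$ with every $(S,\eta)$-denoising learner.*

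By Theorem 3, the conclusion of (b) is false if one-way functions exist. The two conditions are therefore equivalent.

## 6 CONCLUSION AND FUTURE WORK

Flow matching can explore coverable MDPs when its loss is close to the Bayes-optimal loss. Being as good as every network of a given polynomial size is not enough, if one-way functions exist. The obstruction lies in the objective: the network may be able to compute the likelihood and still gain nothing from doing so.

**Limitations.** Our hard instances are cryptographic, and we do not show that this mechanism caused the failures observed with PIM. Theorem 3 rules out a guarantee based on the loss, and does not describe every training procedure. The statement about all near-minimizers needs the idealized flow. The corruption acts on the observed state, so diffusion in a learned latent space is not ruled out. Finally, Algorithm 1 differs from PIM, and its polynomial is large.

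## A THEORETICAL DERIVATIONS AND PROOFS

### A.1 Proof of Theorem 1

We use the following form of the theorem of Goldreich & Levin (1989). Given a probabilistic circuit $B$ and $\eta_0>0$, a randomized algorithm outputs a list in time $\mathrm{poly}(n,|B|,1/\eta_0)$. Each $r$ with $\Pr[B(u)=\langle u,r\rangle]\ge\frac12+\eta_0$, for uniform $u$, is on the list except with probability $2^{-n}$.

Set $\eta_0=\eta/3$ and fix $D$ of size at most $S$. We construct an efficient $D'$ and a number $M(D)$, neither depending on $\kappa$, such that for every $\kappa$,
$$L_\kappa(D)\ge M(D)-\eta_0-\mathrm{negl}(n),\qquad L_\kappa(D')\le M(D)+\eta_0+\mathrm{negl}(n). \tag{4}$$

**Splitting the loss.** Write $y=(y^1,y^2)$ with $y^2=\mathrm{Rep}(u,c)$, and correspondingly $z=(z^1,z^2)$. The law of $(y^1,z^1)$ does not depend on $\kappa$.

Fix $z^1$. For a coordinate $i$ and a bit $\beta$, define
$$\Lambda_{i,\beta}(u,c)=\mathbb E_{z^2\mid u,c}\big(D_i(z^1,z^2)-\tau\big)^2.$$
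Here $\tau=\beta$ if $i$ is a coordinate of $y^1$. Otherwise $\tau$ is the bit of $\mathrm{Rep}(u,c)$ at coordinate $i$. Put
$$\Delta_{i,\beta}(u)=\tfrac12\big(\Lambda_{i,\beta}(u,0)-\Lambda_{i,\beta}(u,1)\big),\qquad \hat\Delta_{i,\beta}(r)=\mathbb E_u\big[(-1)^{\langle u,r\rangle}\Delta_{i,\beta}(u)\big].$$
Let $\beta_i=y_i$ on the coordinates of $y^1$, and $\beta_i=0$ elsewhere. Since $c=\kappa(r)\oplus\langle u,r\rangle$, the expected loss given $(y^1,z^1)$ is
$$\bar\Lambda+(-1)^{\kappa(r)}\frac1d\sum_i\hat\Delta_{i,\beta_i}(r), \tag{5}$$
where $\bar\Lambda\in[0,1]$ is the expected loss when $c$ is uniform and independent.

Call a string $r$ *heavy* for $z^1$ if $|\hat\Delta_{i,\beta}(r)|\ge\eta_0$ for some $(i,\beta)$. If the true $r$ is not heavy, then (5) is within $\eta_0$ of $\bar\Lambda$. By Parseval's identity, at most $d/\eta_0^2$ strings are heavy.

**Listing the heavy strings.** Given $z^1$ and $u$, we can simulate the channel on $\mathrm{Rep}(u,0)$ and $\mathrm{Rep}(u,1)$ and run $D$. This samples a variable $V\in[-\frac12,\frac12]$ with mean $\Delta_{i,\beta}(u)$. Let $B(u)$ output 0 with probability $\frac12+V$. Then
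$$\Pr[B(u)=\langle u,r\rangle]=\tfrac12+\hat\Delta_{i,\beta}(r).$$
Apply Goldreich–Levin to $B$ and its negation for every $(i,\beta)$, and fix the coins by averaging. We obtain an efficient deterministic list $\mathsf L(z^1)$ with
$$\Pr[r\text{ is heavy and }r\notin\mathsf L(z^1)]\le2^{-n}. \tag{6}$$

Let $\delta$ be the total variation distance between the channel's outputs on 0 and on 1.

**High noise: $\delta\le1/5$.** From $\omega$ and the corrupted copy of $r$, one can guess $r$ with probability at most $((1+\delta)/2)^n\le0.6^n$. Revealing the $n/2$ bits $f_\omega(r)$ multiplies this by at most $2^{n/2}$. So no guess based on $z^1$ succeeds with probability above $0.85^n$.

A uniformly chosen heavy string is such a guess. Hence $\Pr[r\text{ is heavy}]\le0.85^nd/\eta_0^2$, which is negligible. By (5), inequalities (4) hold with $D'=D$ and $M(D)=\mathbb E\bar\Lambda$.

**Low noise: $\delta>1/5$.** Apply the maximum-likelihood decision to each copy of a repeated bit. The probability of deciding 1 differs by $\delta$ between the two inputs. Threshold the fraction of ones at the midpoint. By Hoeffding's inequality, this errs with probability at most $e^{-50n\delta^2/2}\le e^{-n}$.

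The denoiser $D'$ decodes $\omega$, the hash value $v$, $u$ and $c$ in this way. If some $r'\in\mathsf L(z^1)$ has $f_\omega(r')=v$, it outputs $(r',\mathrm{Rep}(\omega,v),\mathrm{Rep}(u,c))$. Otherwise it outputs $D(z)$.

Two bad events have negligible probability. The first is a decoding error. The second is that $\mathsf L(z^1)$ contains some $r'\ne r$ with the same hash as $r$. Indeed, an efficient attacker can choose $r$ uniformly, receive $\omega$, simulate $z^1$ and search the list.

Outside these events, the loss of $D'$ equals $\mathbb 1\{r\notin\mathsf L(z^1)\}$ times the loss of $D$. This indicator depends only on $(y^1,z^1)$. By (5) and (6), the expectation of the product is within $\eta_0+2^{-n}$ of
$$M(D):=\mathbb E\big[\mathbb 1\{r\notin\mathsf L(z^1)\}\bar\Lambda\big].$$
The product is also at most the loss of $D$. This proves (4).

**Choosing one denoiser.** The negligible term is uniform over $D$ and the channel, because the attacker can hardwire the worst pair for each $n$. Let $D_0$ minimize $M$ among denoisers of size at most $S$, and set $D^*=D_0'$. For large $n$, (4) gives
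$$L_{\kappa'}(D^*)\le M(D_0)+\eta_0+\mathrm{negl}(n)\le L_\kappa(D)+\eta.$$
For a conditional denoiser, apply this to $D(\cdot,x)$ for each $(x,b)$ and average. ∎

### A.2 Proof of Theorem 2

**A game without modes.** Draw $y$ uniformly from $\{0,1\}^{n_0+2n}$ and corrupt it to $z$. A player sees $z$, then names at most $Q$ guesses and one prediction. The loss is zero if some guess equals $y$, and is $\ell$ otherwise. Let $L^*$ be the optimal expected loss.

The denoiser $D^*$ follows an optimal deterministic strategy and queries $\Pi^{-1}$ on its guesses. Call a string *valid* if its inverse ends in $0^n$. If a guess is valid, $D^*$ outputs the zero-loss prediction for the first such guess. Otherwise it outputs the strategy's prediction. Put $\varepsilon'=2^{-n/4}$.

**The upper bound.** Let $\lambda(y)$ be the strategy's expected loss in the game given $y$, so its mean is $L^*$. Then $L_b(D^*)$ is at most the average of $\lambda$ over the support of mode $b$, plus the probability that a wrong guess is valid.

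The support is a uniformly random set of $2^n$ strings. By Chebyshev's inequality, the first term exceeds $L^*+\varepsilon'$ with probability at most $2^{-n/2}$. The second term has mean at most $Q2^{-n}$, so it exceeds $\varepsilon'$ with probability at most $2^{-5n/8}$. A union bound over modes gives failure probability at most $2\cdot2^{-3n/8}$.

**The lower bound for one sample.** Fix $D$ and $b$. Condition on at most $K$ input–output pairs of $\Pi$, where $K\ge Q$. We claim that the expected loss on a fresh sample is at least $L^*-3K2^{-n}$.

Draw three independent objects:

- a uniform permutation $\Pi'$ consistent with the known pairs;
- an input $w=(b,r,0^n)$ with $r$ uniform;
- a uniform string $y$.

Form $\Pi$ from $\Pi'$ by swapping the values at $w$ and $\Pi'^{-1}(y)$. When neither $w$ nor $y$ occurs in a known pair, $(\Pi,w,y)$ has the law of the true experiment conditioned on $w$ being new. The two experiments are therefore within total variation $2K2^{-n}$.

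Run $D$ on $z$ with oracle $\Pi'$. Each query reveals a pair $(w'',\Pi'(w''))$, and we count $\Pi'(w'')$ as a guess. Since $\Pi'$ is independent of $(y,z)$, this is a strategy for the game. Its expected loss in the game is at least $L^*$.

The run is independent of $w$, so it reveals the pair with input $w$ with probability at most $Q2^{-n}$. If it does not, and no guess equals $y$, the runs with $\Pi$ and $\Pi'$ coincide. Losses are nonnegative, so the claim follows.

**All denoisers at once.** We use the standard moment argument (Impagliazzo & Kabanets, 2010). Let $N=\lceil(S+2n)/\varepsilon'\rceil$ and $K=N(Q+1)$. For large $n$, we have $K\le4\cdot2^{n/2}$ and hence $3K2^{-n}\le\varepsilon'$.

Run $D$ on $N$ independent samples with the same $\Pi$. Each sample reveals at most $Q+1$ pairs. Applying the claim successively gives
$$\mathbb E_\Pi\big[(1-L_b(D))^N\big]\le a^N,\qquad a=1-L^*+\varepsilon'.$$
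If $a+\varepsilon'>1$, then $L_b(D)\ge L^*-2\varepsilon'$ trivially. Otherwise, by Markov's inequality, that bound fails with probability at most
$$\big(a/(a+\varepsilon')\big)^N\le e^{-N\varepsilon'}\le e^{-S-2n}.$$
A union bound over $\mathcal D$ and the modes gives failure probability at most $2^{-n}$.

Finally, $X=L_b(D(\cdot,x))-L^*$ satisfies $X\ge-\varepsilon$ and $\mathbb EX\le\eta$. Thus $\mathbb E|X|\le\eta+2\varepsilon$, which is (3). ∎

### A.3 Proof of Theorem 3

Enlarge $S$ to bound the sizes of the channels. For each channel, take $D^*$ from Theorem 1 with tolerance $\eta/2$. The learner returns $D^*$ whenever this meets its guarantee. Otherwise it returns an optimal denoiser of size $S$.

**An agent that always receives $D^*$.** These circuits do not depend on $(k,\theta)$, so we can hardwire them into the agent. Replace $F_k$ by a random function. This changes the probability of reaching $g$ negligibly, since a distinguisher can choose $\theta$ and simulate the whole interaction.

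Suppose the agent generates at most $q$ states. Their strings $r$ are distinct except with probability $q^22^{-n}$. When they are distinct, every bit $c$ is uniform and independent. Until $g$ appears, the agent's view can therefore be generated without $\theta$.

Each visited state is reached by one action sequence from $s_0$, even with restarts. The goal appears only if a completed sequence equals $\theta$. This has probability at most $q2^{-H}$. So every efficient agent that always receives $D^*$ reaches $g$ with negligible probability.

**The learner almost always returns $D^*$.** Suppose a submitted procedure has target $g$ with probability $p$. Any other target is a fresh emission given its mode and the context. By Theorem 1, the excess loss of $D^*$ is at most $\eta/2+p$. Thus $D^*$ meets the guarantee unless $p>\eta/2$.

Suppose the agent, while receiving $D^*$, submits such a procedure with non-negligible probability. An agent that also runs each submitted procedure once would then reach $g$ with non-negligible probability. This contradicts the first part. ∎

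### A.4 Proof of Theorem 4

Fix a round $t$ and condition on earlier rounds. Define the truncated transitions and their estimation error by
$$\tilde P_h(y\mid x)=\min\{P_h(y\mid x),\,t\nu_{h+1}(y)\},\qquad e_h(x)=\Big|U_h(x)-\sum_y\tilde P_h(y\mid x)U_{h+1}(y)\Big|,$$
where $x=(s,a)$. The missing mass of $\tilde P_h$ kills the episode.

**Estimation error.** Abbreviate $\nu=\nu_{h+1}$. The law of $x_i$ is at most $A$ times the training distribution. Also, $\mathbb EP_h(y\mid x_i)=\nu(y)$, and (1) gives $\mathbb EP_h(y\mid x_i)^2\le C\mu_{h+1}(y)\nu(y)$. Hence, by Cauchy–Schwarz,
$$\mathbb E\|\hat\nu-\nu\|_1\le A\eta+\sum_y\sqrt{C\mu_{h+1}(y)\nu(y)/m}\le A\eta+\sqrt{C/m}.$$

The points $y_j$ are independent of $\hat p$, $\hat\nu$ and $U_{h+1}$. Given these functions, the average in Step 3 has standard deviation at most $t/\sqrt m$. Its mean is $\sum_y\nu\min\{\hat p/\hat\nu,t\}U_{h+1}$. Pointwise,
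$$\big|\nu\min\{\hat p/\hat\nu,t\}-\min\{P_h,t\nu\}\big|\le|\hat p-P_h|+2t|\hat\nu-\nu|.$$
Clipping at 1 cannot increase the error. So for $s\sim\nu_h$ and uniform $a$,
$$\mathbb Ee_h\le\eta+2t\big(A\eta+\sqrt{C/m}\big)+t/\sqrt m\le3T\big(A\eta+\sqrt{C/m}\big). \tag{7}$$

**Planning error.** Under $\tilde P$, the state occupancy of every policy at layer $h$ is at most $t\nu_h$. Let $\Phi(\pi)$ be the probability that $\pi$ survives and ends away from $g$. Put
$$\mathcal E_t=tA\sum_h\mathbb E_{s\sim\nu_h,\,a\sim\mathrm{Unif}}\,e_h(s,a).$$
We have $U_h(s,a)\ge U_h(s)$, with equality for the actions of $\pi_t$. Telescoping over layers gives
$$\Phi(\pi)\ge U_0(s_0)-\mathcal E_t\quad\text{for every }\pi,\qquad \Phi(\pi_t)\le U_0(s_0)+\mathcal E_t.$$
An optimal policy has $\Phi\le1-J^*$. Moreover, $1-J(\pi_t)\le\Phi(\pi_t)+K_t$, where $K_t$ is the probability that $\pi_t$ is killed. Therefore
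$$J^*-J(\pi_t)\le2\mathcal E_t+K_t. \tag{8}$$

**Total killed mass.** Let $p_h^i$ be the true state occupancy of $\pi_i$, so that $t\nu_h=\sum_{i<t}p_h^i$. By (1), truncation at $y$ requires $t\nu_h(y)<C\mu_h(y)$. Thus
$$K_t\le\sum_{h=1}^H\sum_yp_h^t(y)\,\mathbb 1\Big\{\sum_{i<t}p_h^i(y)<C\mu_h(y)\Big\}.$$
Each $p_h^t(y)$ is at most $C\mu_h(y)$. For fixed $(h,y)$, the terms therefore sum over $t$ to at most $2C\mu_h(y)$. This gives $\sum_tK_t\le2CH$.

Averaging (8) over rounds and using (7),
$$J^*-\mathbb EJ(\hat\pi)\le\frac{2CH}T+6HT^2A\big(A\eta+\sqrt{C/m}\big)\le\epsilon. \qquad ∎$$

### A.5 Proof of Theorem 5

Encode bits as $\pm1$ and use unnormalized squared error. This only rescales the tolerances by $4d$.

**Part (a).** For a distribution $q$ of $y$, let $\mathrm{mmse}_q(\rho)$ be the Bayes error given $\sqrt\rho\,y+\xi$, where $\xi$ is standard Gaussian. It is nonincreasing in $\rho$ and at most $d$. Estimating by signs shows that it is also at most $2de^{-\rho/2}$. The identity of Guo et al. (2005) expresses the entropy as
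$$\mathrm{Ent}(q)=\frac12\int_0^\infty\mathrm{mmse}_q(\rho)\,d\rho. \tag{9}$$

Set $\sigma=\alpha/d$ and $I=\lceil2\log(2d/\alpha)/\sigma\rceil$. Let $D_j$ be the denoiser at level $\rho=j\sigma$. Define
$$\mathcal L(y\mid x)=\alpha+\frac\sigma2\sum_{j=0}^{I-1}\mathbb E_\xi\big\|y-D_j(\sqrt{j\sigma}\,y+\xi,x)\big\|^2,\qquad \hat p=e^{-\mathcal L}.$$

The part of (9) beyond $I\sigma$ is at most $\alpha$. By monotonicity, $\mathbb E_q\mathcal L\ge\mathrm{Ent}(q)$ for every $q$. Taking $q\propto\hat p(\cdot\mid x)$ shows that $\sum_y\hat p(y\mid x)\le1$.

Suppose each $D_j$ has excess error at most $\alpha/(I\sigma)$. For the true transition law, the Riemann sum of the Bayes errors exceeds (9) by at most $\sigma d/2=\alpha/2$. Hence
$$\mathbb E\log(P_h/\hat p)\le\alpha+\alpha/2+\alpha/2=2\alpha.$$
Place the missing mass of $\hat p$ on a dummy state. Pinsker's inequality then gives $\mathbb E\|\hat p-P_h\|_1\le2\sqrt\alpha$.

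To evaluate $\mathcal L$, average over $N\ge4(dI\sigma)^2/\alpha$ stored random draws of $(j,\xi)$. Each term lies in $[0,2dI\sigma]$. Let $Z$ be the estimation error at a fixed $(x,y)$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E(e^{-Z}-1)^2\le e^{2(dI\sigma)^2/N}-1\le\alpha.$$
Since $\hat p$ has mass at most 1, this adds at most $\sqrt\alpha$ to the expected likelihood error.

**Part (b).** We use the theorem of Impagliazzo & Luby (1989). If one-way functions do not exist, then every efficient map $G$ has an efficient inverter for any inverse-polynomial $\zeta$. For infinitely many $n$, given $G(\text{seed})$ for a uniform seed, the inverter samples a uniform preimage with expected total variation error at most $\zeta$.

Choose $\alpha$ so that Theorem 4, run with target $\epsilon/2$, tolerates likelihood error $3\sqrt\alpha$. Let $G$ draw:

- an MDP $\mathcal M$ from the family;
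- uniform $h$, $j$ and $a$;
- a state $s\sim\mu_h$, where $\mu_0$ is the point mass at $s_0$;
- a next state $y\sim P_h(\cdot\mid s,a)$ and its corruption $z$ at level $j$.

The output of $G$ is $(\mathcal M,h,j,s,a,z)$. The inverter thus gives approximate posterior samples of $y$.

The average of $N$ such samples has mean squared distance at most $d/N+4d\zeta$ from the posterior mean. This distance is its excess denoising error. Rounding $z$ changes the Bayes error negligibly, because the posterior mean is $d\sqrt\rho$-Lipschitz in $z$.

Fix the coins by averaging, and hardwire $(\mathcal M,h,j)$. By Markov's inequality, for all but an $\epsilon/2$ fraction of MDPs, the excess error at every $(h,j)$ is at most
$$2HI(d/N+4d\zeta)/\epsilon+\mathrm{negl}(n).$$
By (1), every policy's state distribution is at most $C\mu_h$. So the excess error on any training distribution of Algorithm 1 is at most $C$ times this bound.

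Choose $N$ and $1/\zeta$ to be large enough polynomials that this is half the tolerance required in part (a). Let $S$ bound the size of the resulting circuits, and let $\eta$ be the other half of the tolerance. On these MDPs, every $(S,\eta)$-denoising learner satisfies the hypothesis of part (a). Theorem 4 gives suboptimality at most $\epsilon/2$ on them, and the remaining MDPs contribute at most $\epsilon/2$. ∎
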